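# LINEARLY CONSTRAINED BILEVEL OPTIMIZATION: THE PRICE OF A SMALL PERTURBATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This work studies how much a random linear perturbation of the lower-level (LL) objective can help in linearly constrained bilevel optimization, when the upper-level feasible set is accessed only through projections. An arbitrarily small perturbation gives almost sure differentiability. We show that it cannot give a fast rate. If the perturbation has size at most $\rho$, every randomized algorithm needs $\widetilde\Omega(1/(\epsilon\rho))$ projections to come within distance $\epsilon$ of an $\epsilon$-stationary point, provided $\epsilon$ and $\rho$ are below an inverse polylogarithmic threshold. The hard instances have polylogarithmic dimension, a linear upper-level objective, and a box-constrained LL problem with identity Hessian. Both exponents are optimal. For box-constrained LL problems with identity Hessian and Gaussian perturbations of standard deviation $\sigma\le\epsilon^2$, we give an algorithm that uses $1/(\epsilon\sigma)$ projections, up to factors polynomial in the dimension and in $\log(1/\sigma)$. It needs no weak convexity. For Goldstein stationarity, the lower bound is tight in the same sense for every Lipschitz implicit function.

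## 1 INTRODUCTION

In a *bilevel problem*, an upper-level (UL) objective is evaluated at the solution of a lower-level (LL) problem. We consider the linearly constrained and perturbed formulation of Khanduri et al. (2023):

$$\min_{x\in\mathcal X}\ \big\{F_q(x):=f(x,y_q(x))\big\},\tag{1a}$$

$$y_q(x)=\operatorname*{arg\,min}_{y\in\mathbb R^{d_\ell}}\big\{h(x,y)+q^Ty\ \big|\ Ay\le b\big\}.\tag{1b}$$

Here $\mathcal X\subseteq\mathbb R^{d_u}$ is closed and convex, $f$ and $h$ are smooth, and $h$ is strongly convex in $y$. The vector $q$ is drawn once. The unperturbed implicit function is $G:=F_0$.

Khanduri et al. observe that any continuous distribution of $q$ makes $F_q$ almost surely differentiable at a given point, so that $q$ may be taken as small as desired. Their implicit gradient methods project onto $\mathcal X$ once per iteration. In general they give only an asymptotic guarantee. If $F_q$ is weakly convex and the LL problem is solved accurately, their Theorem 2 reaches a point near an $\epsilon$-stationary point in $O(\epsilon^{-4})$ iterations. Later work removed weak convexity by passing to the weaker Goldstein criterion (Kornowski et al., 2024; Khanduri et al., 2025). This leaves a basic question about the perturbation itself: *can it replace weak convexity, and at what cost?*

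Known lower bounds do not answer this question. Kornowski & Shamir (2022) show that near-stationarity is hard for an unknown Lipschitz function seen through a local oracle. Their result concerns neither the structure of (1) nor random displacements of its kinks. The chain constructions used for smooth problems (Carmon et al., 2020) spend a new dimension on each step, so they cannot exclude rates that are polynomial in the dimension. Appendix A discusses further work.

**Contributions.** We count projections onto an unknown convex set $\mathcal X$ contained in the unit ball.

– We prove that $\widetilde\Omega(1/(\epsilon\rho))$ projections are needed when $\|q\|_\infty\le\rho$ and $\epsilon,\rho$ are below an inverse polylogarithmic threshold (Theorem 1). The bound is unconditional and holds in polylogarithmic dimension. It applies to randomized algorithms that know $f,h,A,b$ and $q$ completely. Hence, without weak convexity, no rate can be polynomial in the dimension, $1/\epsilon$ and $\log(1/\rho)$.

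– We match both exponents for box-constrained LL problems with identity Hessian, a class that contains the hard instances. The upper bound is for Gaussian perturbations, and it matches when $\sigma\le\epsilon^2$ (Theorem 2, Corollary 1). It holds for directional stationarity, whereas the lower bound holds even for Clarke stationarity.

– The same instances require $\widetilde\Omega(1/(\epsilon\delta))$ projections for Goldstein stationarity with radius $\delta$. Up to dimension and logarithmic factors, this many suffice for every Lipschitz implicit function (Theorem 3).

The lower bound does not concern sets $\mathcal X$ that are given explicitly. We make no attempt to optimize the powers of the logarithms.

## 2 STATIONARY POINTS AND A LOWER BOUND FOR BILEVEL PROBLEM (1)

### 2.1 PRELIMINARIES

Unmarked norms are Euclidean or operator norms, and $[t]_+=\max\{t,0\}$.

**Assumption 1.** *The set $\mathcal X$ is a nonempty closed convex subset of the unit ball. The algorithm knows $f,h,A,b$ and $q$. It learns about $\mathcal X$ only by requesting exact projections $\operatorname{proj}_{\mathcal X}(p)$ of adaptively chosen points $p\in\mathbb R^{d_u}$.*

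**Assumption 2.** *The following hold.*

*(a) The LL feasible set is $[-1,1]^{d_\ell}$, and $h(x,y)=\frac12\|y\|^2-\phi(x)^Ty$.*

*(b) The maps $f$ and $\phi$ are globally 1-Lipschitz and have 1-Lipschitz derivatives.*

Under Assumption 2, $y_q(x)$ is obtained by clipping $\phi(x)-q$ to the box, so the LL solution and its active set are available exactly. The regularity conditions of Khanduri et al. (2023, Assumptions 1 and 3) hold with all constants equal to one. The LL problem in their main quadratic experiment has the form in (a).

Let $\partial_\delta F_q(x)$ be the convex hull of the Clarke subdifferentials of $F_q$ at all points within distance $\delta$ of $x$.

**Definition 1.** *A point $x\in\mathcal X$ is $(\delta,\epsilon)$-stationary if some $g\in\partial_\delta F_q(x)$ satisfies*

$$g^T(x'-x)\ge-\epsilon\|x'-x\|\qquad\forall x'\in\mathcal X.\tag{2}$$

*It is $\epsilon$-directionally stationary if $F_q'(x;x'-x)\ge-\epsilon\|x'-x\|$ for all $x'\in\mathcal X$. An algorithm **approaches** such a point if its output is within distance $\epsilon$ of one.*

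Condition (2) says that $\partial_\delta F_q(x)+N_{\mathcal X}(x)$ contains a vector of norm at most $\epsilon$, where $N_{\mathcal X}$ is the normal cone. It is Clarke stationarity for $\delta=0$ and Goldstein stationarity for $\delta>0$. Directional stationarity is the measure in equation (13) of Khanduri et al. (2023). It implies $(0,\epsilon)$-stationarity by the minimax theorem, because Clarke's directional derivative dominates the ordinary one.

### 2.2 THE HARD INSTANCES

The set $\mathcal X$ will contain a long hidden sequence of points, each better than the last. Every point carries a faint copy of a random *key* that leads to the next point. To fit exponentially many steps into few dimensions, coordinates are reused. The steps follow a binary tree, and a step at a parent node pays for erasing the steps at its descendants.

**The tree.** Take a complete binary tree with $H\ge2$ levels. Number its $N=2^H-1$ nodes in post-order. Every subtree is then an interval of integers that ends at its root. Let $j(\nu)\in\{0,\dots,H-1\}$ be the level of node $\nu$, with the leaves at level 0.

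Let $S(t)$ be the set of roots of the maximal subtrees contained in $[1,t]$, with $S(0)=\emptyset$. For $t<N$, the *exits* of $t$ are the node $t+1$ and its ancestors.

**Lemma 1** (Appendix C.1.1).

*(a) For $t\ge1$ we have $t\in S(t)$. The set $S(t)$ has at most $H$ nodes, and at most two on each level. Also, $j(\nu+1)\le j(\nu)+1$ for $\nu<N$.*

*(b) For $0\le i\le t$, there is $t_0\le i$ with $S(t)\cap[1,i]=S(t_0)$.*

*(c) If $t'>t$, then $S(t')$ contains an exit of $t$. If $\nu$ is an exit of $t$ on level $j$, then $S(\nu)=(S(t)\setminus D)\cup\{\nu\}$, where $D\subseteq S(t)$ consists of nodes below level $j$ and $\sum_{\nu'\in D}2^{j(\nu')}\le2^j$.*

**The scales.** Put $\gamma=1/(36H)$ and $\mu=\gamma/(H+1)$. Let $m$ be the least power of two with $m\ge12H/(\mu\gamma)$. Set $n=H(m^2+1)$ and

$$\underline r=\frac{2m\rho}{\mu},\qquad e_j=\frac{(j+1)2^j}{5H^2\,2^{H-1}},\qquad r_j=\max\{e_j,\underline r\},\qquad c_j=\frac{e_j}{3\sqrt n\,r_j}.$$

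A step on level $j$ has length about $r_j$ and is rewarded at rate $c_j$. Both sequences are nondecreasing. We require

$$\underline r\le\frac1{5H},\qquad \epsilon<\min\Big\{\frac1{5Hm},\ \frac{c_0}{16H^2}\Big\}.\tag{3}$$

**The objectives.** The UL variable $x\in\mathbb R^n$ has one block $(z_j,\tau_j)\in\mathbb R^{m^2}\times\mathbb R$ for each level. The LL variable has blocks $y_j\in\mathbb R^{m^2}$. With $z=(z_0,\dots,z_{H-1})$, take

$$\phi(x)=z-\mathbf 1,\qquad f(x,y)=\sum_jc_j\Big(\frac{\tau_j}2+\mathbf 1^Tz_j-2\cdot\mathbf 1^Ty_j\Big).$$

Wherever all entries of $z-q$ are below 2, we have $y_q(x)=[z-q]_+-\mathbf 1$. On that region,

$$F_q(x)=\text{const}-\sum_jc_j\Big(\|z_j-q_j\|_1-\frac{\tau_j}2\Big).\tag{4}$$

**The keys.** Identify the coordinates of $\mathbb R^{m^2}$ with $\mathbb F_m^2$. Assign to the nodes distinct polynomials over $\mathbb F_m$ of degree less than $H$, and let $Z_\nu$ be the graph of the polynomial of $\nu$. Then $|Z_\nu|=m$, and two different graphs share fewer than $H$ points.

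The key $w_\nu$ has entries $\pm1/m$ on $Z_\nu$ and is zero elsewhere. The signs are the only hidden data. Let $a_\nu\in\mathbb R^n$ equal $r_{j(\nu)}(w_\nu,1)$ in block $j(\nu)$ and zero in the other blocks. With $a_{N+1}=0$, define

$$\bar a_\nu=a_\nu+\gamma a_{\nu+1},\qquad v_t=\gamma a_1+\sum_{\nu\in S(t)}\bar a_\nu\qquad(0\le t\le N).$$

**The feasible set.** Let $\mathcal K=\{x:\|z_j\|_1\le\tau_j/4\ \ \forall j\}$. For a finite set $V\subset\mathbb R^n$, put

$$\mathcal X(V)=(\operatorname{conv}V+\mathcal K)\cap\{x:\tau_j\le3r_j\ \ \forall j\}.$$

Define $\mathcal X_i=\mathcal X(\{v_0,\dots,v_i\})$ and $\mathcal X=\mathcal X_N$. The cone $\mathcal K$ is wide enough to hide undiscovered keys from linear queries. It is narrow enough that moving along it always increases (4).

**Proposition 1** (Appendix C.1.2). *Suppose (3) holds. For every choice of signs, $\mathcal X$ is a polytope in the unit ball and Assumption 2 holds. Moreover, whenever $\|q\|_\infty+\delta\le\rho$, the only $(\delta,\epsilon)$-stationary point is $v_N$.*

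### 2.3 THE LOWER BOUND

Now choose the signs independently and uniformly. The set $\mathcal X_i$ depends only on $w_1,\dots,w_{i+1}$. The next lemma therefore says that a linear maximization reveals at most one new key.

**Lemma 2** (Appendix C.1.3). *Let $g\in\mathbb R^n$ be a function of $w_1,\dots,w_i$. With probability at least $1-Ne^{-m/32}$, every maximizer of $g^Tx$ over $\mathcal X_i$ is also a maximizer over $\mathcal X$.*

A projection could conceivably reveal more, since its normal vector depends on the hidden keys. We control this by an exact simulation.

**Lemma 3** (Appendix C.1.4). *Let $Q=4mH(n+1)^2+1$. There is a deterministic procedure, independent of the signs, that takes $p\in\mathbb R^n$ and makes at most $Q$ queries $g$, whatever answers it receives. If each answer maximizes $g^Tx$ over $\mathcal X$, the procedure returns $\operatorname{proj}_{\mathcal X}(p)$ exactly.*

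**Theorem 1** (Appendix C.1.5). *There is an absolute constant $C$ with the following property. Let $\epsilon,\rho\in(0,1/2)$ and $\Lambda=\log_2\frac1{\epsilon\rho}$, and suppose $\max\{\epsilon,\rho\}\le\Lambda^{-C}$. Then there are a linear $f$ and an affine $\phi$ satisfying Assumption 2, with $d_u,d_\ell\le\Lambda^C$, and a finite family of polytopes $\mathcal X$ in the unit ball, such that:*

*(a) Each $\mathcal X$ has a point $x^*_{\mathcal X}$ that is the unique $(\delta,\epsilon)$-stationary point of (1) for all $q$ and $\delta\ge0$ with $\|q\|_\infty+\delta\le\rho$.*

*(b) Consider any randomized algorithm that obeys Assumption 1 and makes at most*

$$\frac{1}{\Lambda^{C}\,\epsilon\rho}$$

*projections. For some $\mathcal X$ in the family, its output is within distance $\epsilon$ of $x^*_{\mathcal X}$ with probability at most $1/10$.*

**Remark 1.** Take $\Lambda$ large, $\epsilon=\Lambda^{-C}$ and $\rho=2^{-\Lambda}\Lambda^C$. The dimension and $1/\epsilon$ are polynomial in $\Lambda$, yet $2^\Lambda\Lambda^{-C}$ projections do not suffice. This holds for $q=0$ and for all sufficiently small perturbations. Thus weak convexity cannot simply be deleted from Theorem 2 of Khanduri et al. (2023), even if the algorithm is changed and polynomial dependence on the dimension is allowed.

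## 3 MATCHING ALGORITHMS AND CONVERGENCE ANALYSIS

### 3.1 THE PROPOSED ALGORITHM

Suppose Assumptions 1 and 2 hold, $d_u,d_\ell\le n$, and $q\sim\mathcal N(0,\sigma^2I)$. A fixed point is unlikely to be very close to a kink of $F_q$. This need not hold for the iterates of an algorithm, because they depend on $q$.

We therefore let the perturbation diffuse while the algorithm runs. An iterate close to a concave kink then gains in expectation at first order in the diffusion step, while the diffusion costs only a second-order amount. Such iterates must be rare. Since the diffusion is reversible, it can be made to end at the given $q$.

**The local model.** Fix $\epsilon\in(0,1/2)$ and a failure probability $\pi\in(0,1)$. Put

$$\beta=\frac{\epsilon\sqrt\pi}{100},\qquad \kappa=\frac\beta{\sqrt n},\qquad\theta=\frac{\pi}{1000n},\qquad T=\frac{\beta^2}{n\theta^2\kappa\sigma},\qquad\zeta=(\theta\kappa\sigma)^2.$$

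We describe the method for $\sigma\sqrt n\le\beta^2$, in which case $T\ge2$. Larger $\sigma$ is reduced to this case in Appendix C.2.2.

Given an anchor $\bar x\in\mathcal X$, let $(g_x,g_y)=\nabla f(\bar x,y_0(\bar x))$. Obtain $\tilde g$ from $g_y$ by zeroing the entries of magnitude below $\kappa$, so that $\|\tilde g-g_y\|\le\beta$. Let $\chi_i=1$ if $\phi_i(\bar x)\ge0$, and $\chi_i=-1$ otherwise. Define

$$u_i(x,q)=1-\chi_i(\phi_i(x)-q_i),\qquad\omega_i=-\chi_i\tilde g_i,$$

$$M_q(x)=g_x^T(x-\bar x)+\sum_i\omega_i[u_i(x,q)]_++4\|x-\bar x\|^2.$$

The concave kinks are indexed by $\mathcal I=\{i:\omega_i<0\}$. For $s\in\{0,1\}^{\mathcal I}$, define $M_q^s\ge M_q$ by replacing $[u_i]_+$ with $s_iu_i$ for $i\in\mathcal I$. This function is strongly convex, and Appendix B explains how to minimize it.

Set $\theta_i=\theta\kappa/|\omega_i|$ for $i\in\mathcal I$, and $\theta_i=0$ otherwise. The perturbation evolves by

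$$q_i^{t+1}=\sqrt{1-\theta_i^2}\;q_i^t+\theta_i\sigma\xi_i^t,\qquad\xi_i^t\sim\mathcal N(0,1)\text{ independent}.\tag{5}$$

---

**Algorithm 1** Descent with a Diffusing Perturbation

1. Set $\bar x=\operatorname{proj}_{\mathcal X}(0)$. Draw $J$ uniformly from $\{1,\dots,\lceil\beta^{-2}\rceil\}$.
2. **For** epochs $1,\dots,J$:
   - Build the model at $\bar x$. Draw a geometric random variable $K\ge1$ with mean $T$.
   - Before epoch $J$, draw a fresh $q^0\sim\mathcal N(0,\sigma^2I)$ and generate $q^1,\dots,q^K$ by (5). In epoch $J$, set $q^K=q$ and generate $q^{K-1},\dots,q^0$ by the same recursion.
   - Set $x^0=\bar x$. **For** $t=1,\dots,K$, put $s_i^t=\mathbb 1[u_i(x^{t-1},q^t)>0]$ for $i\in\mathcal I$, and find $x^t\in\mathcal X$ minimizing $M^{s^t}_{q^t}$ over $\mathcal X$ to accuracy $\zeta$.
   - Replace $\bar x$ by $x^K$.
3. **Output** $\bar x$.

---

### 3.2 CONVERGENCE ANALYSIS

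Call a step $t\ge1$ *good* if $(2s_i^t-1)\,u_i(x^t,q^t)>\theta_i\sigma$ for every $i\in\mathcal I$. Otherwise call it *bad*.

**Lemma 4** (Appendix C.2.1). *Under Assumptions 1 and 2, with $\sigma\sqrt n\le\beta^2$, an epoch with a fixed anchor $\bar x$ and fresh noise satisfies*

$$\mathbb E\,G(x^K)\le G(\bar x)+6\beta^2-2\,\mathbb E\|x^K-\bar x\|^2-\frac{\beta^2}{26n\theta}\,\mathbb P(K\text{ is bad}).$$

**Theorem 2** (Appendix C.2.2). *Suppose Assumptions 1 and 2 hold, $d_u,d_\ell\le n$, and $q\sim\mathcal N(0,\sigma^2I)$. Let $\epsilon,\sigma\in(0,1/2)$ and $\pi\in(0,1)$. There is an algorithm that approaches an $\epsilon$-directionally stationary point of (1) with probability at least $1-\pi$, taken over $q$ and its own randomness. It uses at most*

$$\frac{\operatorname{poly}\big(n,\,1/\pi,\,\log\frac1{\epsilon\sigma}\big)}{\epsilon\,\min\{\sigma,\epsilon^2\}}$$

*projections.*

The two theorems determine the complexity up to logarithmic factors.

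**Corollary 1** (Appendix C.2.3). *Let $\sigma$ be sufficiently small and $q\sim\mathcal N(0,\sigma^2I)$. Put $B=(\log_2\frac1\sigma)^{2C}$, and let $\sqrt\sigma\le\epsilon\le1/B$. Consider the instances satisfying Assumptions 1 and 2 with $d_u,d_\ell\le B$. The worst-case number of projections needed to approach an $\epsilon$-stationary point with probability $2/3$ is*

$$\widetilde\Theta\Big(\frac1{\epsilon\sigma}\Big),$$

*for both Clarke and directional stationarity.*

We do not know whether Theorem 2 extends to general LL problems. For Goldstein stationarity, the case $q=0$, $\rho=\delta$ of Theorem 1 can be matched without Assumption 2. The method is a projected version of the conceptual algorithm of Goldstein (1977), and we do not claim that it is computationally efficient.

**Theorem 3** (Appendix C.2.4). *Suppose Assumption 1 holds and $F_q$ is $L_F$-Lipschitz on $\mathbb R^{d_u}$, with $L_F\ge1$. For $\delta,\epsilon\in(0,1/2)$, a $(\delta,\epsilon)$-stationary point can be approached with $O\big(d_u^2\frac{L_F}{\epsilon\delta}\log\frac{L_F}{\epsilon\delta}\big)$ projections.*

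## A RELATED LITERATURE

For linearly constrained LL problems with an unconstrained UL variable, Kornowski et al. (2024) reach Goldstein stationarity with $\widetilde O(d_u\delta^{-1}\epsilon^{-3})$ oracle calls. Khanduri et al. (2025) average over the perturbation and use $\widetilde O(\delta^{-1}\epsilon^{-4})$ iterations. The constrained criterion (2) appears in Phan & Wang (2025). Recent bilevel lower bounds, such as that of Gu et al. (2026), concern smooth implicit functions and noisy gradients. Bolte et al. (2024) study the hardness of global bilevel optimization, and Tian & So (2025) study the hardness of testing stationarity.

The closest lower bound is that of Kornowski & Shamir (2022). Theirs hides the objective. Ours hides only a convex set, applies to a known concave objective, and quantifies the effect of perturbing that objective.

Several ingredients of our construction have earlier sources. Hidden paths are standard in local search lower bounds (Aldous, 1983; Hubáček & Yogev, 2017; Hollender & Zampetakis, 2023). Revealing one random direction per query follows the chain method (Carmon et al., 2020). Storing logarithmically many checkpoints resembles pebbling (Bennett, 1989). The supports $Z_\nu$ are the designs of Nisan & Wigderson (1994). Centerpoint cuts are studied by Basu & Oertel (2017).

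The inner step of Algorithm 1 is a step of the DC algorithm (Pham Dinh & Le Thi, 1997). Pang et al. (2017) give variants that converge asymptotically to directionally stationary points. Theorem 2 is a smoothed analysis in the sense of Spielman & Teng (2004). The gap estimates of Beier & Vöcking (2006) concern global optima. For our adaptively chosen iterates we use instead a discrete analogue of Tanaka's formula.

## B SOLUTION METHOD FOR THE CONVEX SUBPROBLEMS

We use the standard guarantee of the ellipsoid method (Bubeck, 2015, Section 2.2). It minimizes a convex $L$-Lipschitz function over the unit ball of $\mathbb R^d$ to accuracy $\zeta$, using $O(d^2\log(2+L/\zeta))$ values and subgradients.

Let $\psi$ be such a function, known to the algorithm, and put $\Psi=\psi+L\operatorname{dist}(\cdot,\mathcal X)$. One projection gives a value and a subgradient of $\Psi$. We have $\Psi=\psi$ on $\mathcal X$, and $\psi(\operatorname{proj}_{\mathcal X}(x))\le\Psi(x)$ on the ball. Minimizing $\Psi$ and projecting the result therefore gives a $\zeta$-minimizer of $\psi$ in $\mathcal X$. This takes $O(d_u^2\log(2+L/\zeta))$ projections and is deterministic.

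## C PROOFS

### C.1 PROOFS OF SECTION 2

#### C.1.1 Proof of Lemma 1

(a) The set $S(t)$ consists of $t$ and the left siblings of the nodes on the path from $t$ to the root. The node $\nu+1$ is either the parent of $\nu$ or a leaf.

(b) The subtrees rooted in $S(t)$ partition $[1,t]$ into consecutive intervals. Those with roots at most $i$ partition some $[1,t_0]$, and they remain maximal within it.

(c) One of the subtrees rooted in $S(t')$ contains $t+1$, and its root is an exit of $t$.

Now let the subtree of an exit $\nu$ be $[t_0+1,\nu]$, so that $t_0\le t<\nu$. Every subtree contained in $[1,\nu]$ lies either in $[1,t_0]$ or in $[t_0+1,\nu]$. Hence $S(\nu)=S(t_0)\cup\{\nu\}$ and $S(t)=S(t_0)\cup D$, where $D$ consists of roots of disjoint proper subtrees of $\nu$. Counting their leaves gives the inequality. ∎

#### C.1.2 Proof of Proposition 1

Each $v_t$ is a nonnegative combination of the vectors $a_\nu$. By Lemma 1(a), the coefficients on any one level sum to at most $2+\gamma(H+1)\le3$. Thus $v_t\in\mathcal X$.

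Every $x\in\mathcal X$ satisfies $\|z_j\|_1\le\tau_j\le3r_j$, and (3) gives $r_j\le1/(5H)$. Hence $\|x\|\le\sum_j3\sqrt2\,r_j\le1$. Also $\|\nabla f\|^2=\sum_jc_j^2(\frac14+5m^2)\le5/9$. This proves the first assertions.

A global minimizer is stationary, so a stationary point exists. Let $x$ be any $(\delta,\epsilon)$-stationary point. Formula (4) holds on an open set containing the closed $\delta$-ball around $x$. By (2), there is a linear functional

$$\mathcal L(x')=\sum_jc_j\big(s_j^Tz_j'-\tau_j'/2\big)$$

such that

$$\mathcal L(x'-x)\le\epsilon\|x'-x\|\qquad\forall x'\in\mathcal X.\tag{6}$$

Here $s_j\in[-1,1]^{m^2}$. Because $\|q\|_\infty+\delta\le\rho$, we also have

$$s_{j,i}=\operatorname{sign}(z_{j,i})\quad\text{whenever }|z_{j,i}|>\rho.\tag{7}$$

*Step 1: $x$ has no component in the cone.* Write $x=v+x^\circ$, with $v\in\operatorname{conv}\{v_0,\dots,v_N\}$ and $x^\circ\in\mathcal K$. Then

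$$\mathcal L(v-x)=-\mathcal L(x^\circ)\ge\frac{c_0}4\sum_j\tau_j^\circ\ge\frac{c_0}8\|x^\circ\|.$$

Since $\epsilon<c_0/8$, inequality (6) forces $x^\circ=0$. We may therefore write

$$x=\sum_t\alpha_tv_t=\sum_\nu\lambda_\nu a_\nu,$$

where $\alpha$ is a probability vector and the second sum comes from expanding each $v_t$. The $\lambda_\nu$ are nonnegative and sum to at most 3 on each level.

Let $t$ be the least index with $\alpha_t>0$. It remains to rule out $t<N$.

*Step 2: some exit $\nu$ of $t$ has $\lambda_\nu\ge\mu$.* The point $v_t$ contains the term $\gamma a_{t+1}$. So if $\alpha_t\ge1/(H+1)$, we can take $\nu=t+1$.

Otherwise the indices $t'>t$ have total weight above $H/(H+1)$. Each $S(t')$ contains one of the at most $H$ exits of $t$. Some exit therefore has $\lambda_\nu\ge1/(H+1)\ge\mu$.

*Step 3: the gradient is aligned with the key of $\nu$.* Let $j=j(\nu)$. For $i\in Z_\nu$, let $\eta_i$ be the sum of $\lambda_{\nu'}$ over the other nodes $\nu'$ on level $j$ with $i\in Z_{\nu'}$. The intersection bound gives $\sum_{i\in Z_\nu}\eta_i\le3H$. So at most $6H/\mu\le\gamma m/2$ indices have $\eta_i\ge\mu/2$. At every other $i\in Z_\nu$,

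$$\operatorname{sign}(w_{\nu,i})\,z_{j,i}\ge\frac{r_j}m(\lambda_\nu-\eta_i)>\frac{\underline r\,\mu}{2m}=\rho.$$

By (7), it follows that $s_j^Tw_\nu\ge1-\gamma$.

*Step 4: $v_\nu-v_t$ is a descent direction.* Put $E_l=c_lr_l$, which is proportional to $(l+1)2^l$. We have $E_{l+1}\le4E_l$ and $r_{l+1}\le4r_l$.

Every node $\nu'$ on level $l$ satisfies $-\frac32E_l\le\mathcal L(a_{\nu'})\le\frac12E_l$. With Lemma 1(a) and Step 3, this gives

$$\mathcal L(\bar a_{\nu'})\le(\tfrac12+2\gamma)E_l,\qquad\|\bar a_{\nu'}\|\le2r_l,\qquad\mathcal L(\bar a_\nu)\ge(\tfrac12-7\gamma)E_j.$$

By Lemma 1(c), we have $v_\nu-v_t=\bar a_\nu-\sum_{\nu'\in D}\bar a_{\nu'}$ and $\sum_{\nu'\in D}E_{j(\nu')}\le\frac j{j+1}E_j$. Therefore

$$\mathcal L(v_\nu-v_t)\ge\Big(\frac1{2(j+1)}-9\gamma\Big)E_j\ge\frac{c_jr_j}{4H},\qquad\|v_\nu-v_t\|\le2(H+1)r_j\le4Hr_j.$$

The point $x'=x+\alpha_t(v_\nu-v_t)$ belongs to $\mathcal X$. It violates (6), because $c_j/(16H^2)>\epsilon$. Hence $t=N$, and so $x=v_N$. ∎

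#### C.1.3 Proof of Lemma 2

Condition on $w_1,\dots,w_i$, and let $g_j$ be the part of $g$ in the coordinates $z_j$. By Hoeffding's inequality and a union bound, with probability at least $1-Ne^{-m/32}$,

$$g_{j(\nu)}^Tw_\nu\le\tfrac14\|g_{j(\nu)}\|_\infty\qquad\text{for all }\nu>i.$$

Assume this event. For $\nu>i$, choose $\tilde w_\nu$ with $\|\tilde w_\nu\|_1\le\frac14$ and $g_{j(\nu)}^T\tilde w_\nu=\frac14\|g_{j(\nu)}\|_\infty$.

Let $t>i$. By Lemma 1(b), there is $t_0\le i$ such that $v_t-v_{t_0}$ is a nonnegative combination of vectors $a_\nu$ with $\nu>i$. Replace each $w_\nu$ in this combination by $\tilde w_\nu$. This produces a point $\tilde v_t\in v_{t_0}+\mathcal K$ with the same $\tau$-coordinates as $v_t$ and with $g^T\tilde v_t\ge g^Tv_t$.

Making these replacements in a representation of any $x\in\mathcal X$ gives a point $\tilde x\in\mathcal X_i$ with $g^T\tilde x\ge g^Tx$. Since $\mathcal X_i\subseteq\mathcal X$, the claim follows. ∎

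#### C.1.4 Proof of Lemma 3

The strongly convex function

$$\psi(g)=\tfrac12\|g\|^2-p^Tg+\max_{x\in\mathcal X}g^Tx$$

has the unique minimizer $g^*=p-\operatorname{proj}_{\mathcal X}(p)$. A correct answer $x$ to a query $g$ gives both $\psi(g)$ and the subgradient $g-p+x$.

Let $\mathcal U$ be the set of all possible values of $v_t$, over all $t$ and all signs. Each $v_t$ involves at most $2H+1$ keys, so $|\mathcal U|\le2^{H+m(2H+1)}\le e^{4mH}$.

By Carathéodory's theorem, $\operatorname{proj}_{\mathcal X}(p)$ lies in $\mathcal X(V)\subseteq\mathcal X$ for some set $V$ of at most $n+1$ of the actual points $v_t$. Hence $g^*$ belongs to the known list

$$\mathcal G=\big\{p-\operatorname{proj}_{\mathcal X(V)}(p):V\subseteq\mathcal U,\ 1\le|V|\le n+1\big\},\qquad\ln|\mathcal G|\le4mH(n+1).$$

The centerpoint theorem states that, for every finite set in $\mathbb R^n$, there is a point $g\in\mathbb R^n$ such that each closed halfspace containing $g$ contains at least a $1/(n+1)$ fraction of the set. Query a centerpoint $g$ of the current list and receive an answer $x$. Delete every $g'$ with $(g-p+x)^T(g'-g)\ge0$. Repeat until the list is empty. This takes at most $Q$ queries, whatever the answers are.

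Suppose the answers are correct. For a query $g\ne g^*$,

$$(g-p+x)^T(g^*-g)\le\psi(g^*)-\psi(g)<0.$$

So $g^*$ is deleted only when it is itself queried. It is therefore the queried point with the least value of $\psi$. The procedure returns $p$ minus this point. ∎

#### C.1.5 Proof of Theorem 1

*Parameters.* The numbers $m$, $n$, $Q$ and $\underline r/\rho$ are bounded by fixed polynomials in $H$. Also

$$c_0=\frac1{3\sqrt n}\min\Big\{1,\frac1{5H^22^{H-1}\underline r}\Big\}.$$

Hence there is an absolute constant $C_1\ge2$ such that, for $2\le H\le\Lambda$, we have $n,Q\le\Lambda^{C_1}$, and (3) follows from

$$\max\{\epsilon,\ \rho,\ 2^{H-1}\epsilon\rho\}\le\Lambda^{-C_1}.$$

Take $C=3C_1$ and $H=1+\lfloor\Lambda-C_1\log_2\Lambda\rfloor$. The hypothesis of the theorem gives $\Lambda\ge2C\log_2\Lambda$. Thus $2\le H\le\Lambda$, and (3) holds. Moreover,

$$\frac{N-1}Q\ge\frac{2^{H-1}}Q\ge\frac{2^\Lambda}{2\Lambda^{2C_1}}\ge\frac1{\Lambda^C\epsilon\rho}.$$

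Part (a) is now Proposition 1, with $x^*_{\mathcal X}=v_N$.

*Part (b).* Fix the algorithm's randomness, including its perturbation, and draw the signs uniformly. Consider a modified run in which every projection is replaced by the procedure of Lemma 3. This run makes at most $N-1$ linear queries, which we number $i=0,1,\dots$. Answer query $i$ with the lexicographically first maximizer over $\mathcal X_i$.

By induction, query $i$ depends only on $w_1,\dots,w_i$, and its answer depends only on $w_1,\dots,w_{i+1}$. By Lemma 2, all answers are correct for $\mathcal X$ except with probability at most $N^2e^{-m/32}$. When they are all correct, Lemma 3 shows that the modified run and the true run have the same output.

The output of the modified run is independent of $w_N$. The top $z$-block of $v_N$ equals $w_N/(5H)$. Its $2^m$ possible values are at mutual distance at least $2/(5Hm)>2\epsilon$. So the true run succeeds with probability at most

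$$4^He^{-m/32}+2^{-m}<1/10,$$

where we used $m\ge12\cdot36^2H^4$. Averaging over the algorithm's randomness shows that some choice of signs satisfies (b). ∎

### C.2 PROOFS OF SECTION 3

#### C.2.1 Proof of Lemma 4

*Properties of the model.* Since $\|\omega\|\le1$, we have $|M_q-M_0|\le\|q\|$. For $i\in\mathcal I$ we have $\theta\kappa\le\theta_i\le\theta$.

The function $M_q^s-4\|\cdot-\bar x\|^2$ is a maximum of functions of the form $g_x^Tx+c^T\phi(x)+\text{const}$ with $\|c\|\le1$. Each of these is 2-Lipschitz and has a 1-Lipschitz gradient. Hence $M_q^s$ is 7-strongly convex, and it is 18-Lipschitz on the unit ball.

Let $\hat x^t$ be the exact minimizer of $M^{s^t}_{q^t}$ over $\mathcal X$. Comparison with $\bar x$ and strong convexity give

$$\|\hat x^t-\bar x\|\le\tfrac12,\qquad\|x^t-\hat x^t\|\le\sqrt\zeta=\theta\kappa\sigma.\tag{8}$$

If $\|x-\bar x\|+\|q\|\le1$, only the bound $\chi_i$ can affect the clipping of coordinate $i$. In that case

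$$y_q(x)_i=\chi_i-\chi_i[u_i(x,q)]_+.\tag{9}$$

*One step.* Put $s_i^0=\mathbb 1[u_i(\bar x,q^0)>0]$ and $\mathcal E_t=M^{s^t}_{q^t}(x^t)$. Regard the recursion as running for all $t$, independently of $K$. By the choice of $s^{t+1}$ and $x^{t+1}$,

$$\mathcal E_{t+1}\le M_{q^{t+1}}(x^t)+\zeta=\mathcal E_t+\sum_{i\in\mathcal I}\omega_is_i^t\chi_i(q_i^{t+1}-q_i^t)-\Gamma_t+\zeta,\tag{10}$$

where

$$\Gamma_t=\sum_{i\in\mathcal I}|\omega_i|\,\big[(1-2s_i^t)\,u_i(x^t,q^{t+1})\big]_+\ge0.$$

The equality uses the fact that the coordinates of $q^t$ outside $\mathcal I$ do not move.

Let $\Delta_t=\sum_i|\omega_i|\theta_i^2|q_i^t|$. The chain (5) preserves $\mathcal N(0,\sigma^2I)$, so $\mathbb E\Delta_t\le n\theta^2\kappa\sigma$. Condition on $q^0,\dots,q^t$. Since $0\le1-\sqrt{1-\theta_i^2}\le\theta_i^2$, the sum in (10) has conditional mean at most $\Delta_t$.

If $t$ is bad because of index $i$, then

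$$(1-2s_i^t)\,u_i(x^t,q^{t+1})\ge\theta_i\sigma(\pm\xi_i^t-1)-\theta_i^2|q_i^t|,$$

where the sign is determined by the past. A standard normal $\xi$ has $\mathbb E[\xi-1]_+>1/13$. So in this case $\Gamma_t$ has conditional mean at least $\theta\kappa\sigma/13-\Delta_t$. Using $\zeta\le n\theta^2\kappa\sigma$, we obtain

$$\mathbb E[\mathcal E_{t+1}-\mathcal E_t]\le3n\theta^2\kappa\sigma-\frac{\theta\kappa\sigma}{13}\,\mathbb P(t\text{ is bad}),\tag{11}$$

where the last term is omitted for $t=0$.

*One epoch.* Multiply (11) by $\mathbb P(K>t)$ and sum over $t\ge0$. For $t\ge1$ we have $\mathbb P(K>t)=(T-1)\,\mathbb P(K=t)$, and $T-1\ge T/2$. Hence

$$\mathbb E[\mathcal E_K-\mathcal E_0]\le3\beta^2-\frac{\beta^2}{26n\theta}\,\mathbb P(K\text{ is bad}).$$

We also have $\mathcal E_0\le M_0(\bar x)+\|q^0\|$ and $\mathcal E_K\ge M_0(x^K)-\|q^K\|$. Both norms have mean at most $\sigma\sqrt n\le\beta^2$. Therefore

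$$\mathbb E\,M_0(x^K)-M_0(\bar x)\le5\beta^2-\frac{\beta^2}{26n\theta}\,\mathbb P(K\text{ is bad}).\tag{12}$$

Finally, put $R=\|x^K-\bar x\|$, which is at most 1 by (8). The map $y_0$ is 1-Lipschitz. The smoothness of $f$ and identity (9) give

$$G(x^K)-G(\bar x)\le M_0(x^K)-M_0(\bar x)-4R^2+\beta R+R^2\le M_0(x^K)-M_0(\bar x)-2R^2+\beta^2.$$

Taking expectations and using (12) proves the lemma. ∎

#### C.2.2 Proof of Theorem 2

*Reduction to small noise.* Let $\sigma_0=\beta^2/\sqrt n$, and suppose $\sigma>\sigma_0$. By sampling from the appropriate conditional law, split $q=q'+q''$ into independent Gaussian vectors with $q''\sim\mathcal N(0,\sigma_0^2I)$. Condition on $q'$, and replace $\phi$ by $\phi-q'$ and $q$ by $q''$. This preserves both the implicit function and Assumption 2. We may therefore assume $\sigma\le\sigma_0$.

*The last epoch.* The anchor of epoch $J$ is independent of $q$, and the chain (5) is reversible with respect to $\mathcal N(0,\sigma^2I)$. So the run has the same law as one in which every epoch uses fresh noise and $q$ is defined as the final vector $q^K$.

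In that description, sum Lemma 4 over $\lceil\beta^{-2}\rceil$ epochs. The function $G$ is $\sqrt2$-Lipschitz, so it varies by at most 3 on $\mathcal X$. For the uniformly chosen epoch $J$, with anchor $\bar x$, we get

$$2\,\mathbb E\|x^K-\bar x\|^2+\frac{\beta^2}{26n\theta}\,\mathbb P(K\text{ is bad})\le9\beta^2.$$

Together with Markov's inequality and $\mathbb E\|q\|\le\beta^2$, this gives

$$\mathbb P(K\text{ is bad})\le0.234\,\pi,\qquad\mathbb P\big(\|x^K-\bar x\|>\tfrac\epsilon{20}\big)\le0.18\,\pi,\qquad\mathbb P\big(\|q\|>\tfrac\epsilon4\big)\le0.001\,\pi.$$

With probability at least $1-\pi/2$, none of these events occurs. Assume this from now on.

*Stationarity.* Let $\hat x=\hat x^K$. By (8), $\|x^K-\hat x\|\le\theta\kappa\sigma\le\epsilon/100$, and so $\|\hat x-\bar x\|\le0.06\,\epsilon$.

Each $u_i$ is 1-Lipschitz in $x$, and step $K$ is good. Hence $(2s_i^K-1)\,u_i(\hat x,q)>0$ for all $i\in\mathcal I$. Thus $M_q=M_q^{s^K}$ near $\hat x$, and $\hat x$ is a local minimizer of $M_q$ on $\mathcal X$.

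Let $x'\in\mathcal X$, and put $d=x'-\hat x$ and $\dot y=y_q'(\hat x;d)$. Then $\|\dot y\|\le\|d\|$. By (9),

$$0\le M_q'(\hat x;d)=g_x^Td+\tilde g^T\dot y+8(\hat x-\bar x)^Td.$$

On the other hand, $F_q'(\hat x;d)=\nabla f(\hat x,y_q(\hat x))^T(d,\dot y)$, and

$$\|\nabla f(\hat x,y_q(\hat x))-(g_x,g_y)\|\le\sqrt2\,\|\hat x-\bar x\|+\|q\|.$$

Combining these relations gives

$$F_q'(\hat x;d)\ge-\big(10\|\hat x-\bar x\|+\sqrt2\,\|q\|+\beta\big)\|d\|\ge-\epsilon\|d\|.$$

So $\hat x$ is $\epsilon$-directionally stationary, and the output $x^K$ is within distance $\epsilon$ of it.

*Cost.* The expected number of subproblems is at most

$$\lceil\beta^{-2}\rceil\,T=O\big(n^{3/2}\pi^{-5/2}/(\epsilon\sigma)\big).$$

Abort the run after $2/\pi$ times this many subproblems, which adds at most $\pi/2$ to the failure probability. By Appendix B, each subproblem needs $O(n^2\log(1/\zeta))$ projections. To undo the reduction, replace $\sigma$ by $\min\{\sigma,\sigma_0\}\ge\frac{\pi}{10^4\sqrt n}\min\{\sigma,\epsilon^2\}$. This gives the stated bound. ∎

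#### C.2.3 Proof of Corollary 1

The upper bound is Theorem 2 with $\pi=1/3$.

For the lower bound, take $\rho=\sigma\log_2(1/\sigma)$. For small $\sigma$ we have $\Lambda\le\frac32\log_2(1/\sigma)$, so $\Lambda^C\le B$, and also $\rho\le1/B$. Theorem 1 therefore applies, with instances of dimension at most $B$. Moreover,

$$\mathbb P(\|q\|_\infty>\rho)\le2B\exp\big(-\tfrac12\log_2^2(1/\sigma)\big)\le1/10.$$

An algorithm making at most $1/(B\epsilon\rho)$ projections thus approaches a $(0,\epsilon)$-stationary point with probability at most $1/5$ on some instance. Directional stationarity implies Clarke stationarity, so both bounds hold for both notions. ∎

#### C.2.4 Proof of Theorem 3

Start from $\bar x=\operatorname{proj}_{\mathcal X}(0)$. At the current point $\bar x$, consider the known convex function

$$\psi(x)=\max_{g\in\partial_{\delta/2}F_q(\bar x)}g^T(x-\bar x)+\frac\epsilon\delta\|x-\bar x\|^2,$$

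and let $\hat x$ be its minimizer over $\mathcal X$.

Use Appendix B with accuracy $\frac\epsilon\delta\min\{\epsilon,\delta/4\}^2$. Let $\tilde x$ be the resulting point or $\bar x$, whichever has the smaller value of $\psi$. This takes $O(d_u^2\log\frac{L_F}{\epsilon\delta})$ projections. We have $\psi(\tilde x)\le0$, and strong convexity gives $\|\tilde x-\hat x\|\le\min\{\epsilon,\delta/4\}$.

If $\|\tilde x-\bar x\|\le\delta/4$, output $\tilde x$. In this case $\|\hat x-\bar x\|\le\delta/2$. Hence $\partial_{\delta/2}F_q(\bar x)\subseteq\partial_\delta F_q(\hat x)$, and the gradient of the quadratic term at $\hat x$ has norm at most $\epsilon$. The optimality condition for $\hat x$ then gives (2).

Otherwise, move $\bar x$ a distance $\delta/4$ toward $\tilde x$. By Lebourg's mean value theorem and $\psi(\tilde x)\le0$, the change in $F_q$ is at most

$$\frac{\delta}{4\|\tilde x-\bar x\|}\,\max_{g\in\partial_{\delta/2}F_q(\bar x)}g^T(\tilde x-\bar x)\le-\frac\epsilon4\|\tilde x-\bar x\|\le-\frac{\epsilon\delta}{16}.$$

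Since $F_q$ varies by at most $2L_F$ on $\mathcal X$, there are at most $32L_F/(\epsilon\delta)$ such moves. ∎
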